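# When Interval Learning Corrects a Reciprocal-Barrier Controller: A Threshold at Two Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Verginis, Djeumou and Topcu keep an unknown second-order system safe by inserting an estimate of its input matrix, read off data-driven intervals, into a reciprocal-barrier law. Their guarantee assumes that the estimate is accurate. We ask whether the loop makes this assumption redundant by learning from its own mistakes. We assume unconstrained inputs, derivative data, and known magnitude and Lipschitz bounds. With one input, or two inputs and the midpoint estimate, the answer is yes: under fast or level-triggered sampling, the loop is safe for as long as the estimated control direction stays away from zero. In all other cases it can reach its velocity barrier with diverging input, however fast it samples. We find the sharp constant in an online test that excludes this failure. For three or more inputs, other fixed polytopic templates also fail from some prior, for every translation-equivariant estimate. Finally, a law that corrects one input at a time is safe for any number of inputs, with finitely many measurements, under a strict barrier condition whose margin need not be known.

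## I. Introduction

A controller that learns from the current trajectory produces its own data. If it pushes the wrong way, the next measurement records the outcome, and one may hope that the error repairs itself. Whether it does depends on what the estimator retains from that measurement.

This paper studies the question for systems of the form

$$\dot x_1=x_2,\qquad \dot x_2=f(x)+g(x)u, \tag{1}$$

with $x_1,x_2\in\mathbb R^n$, $u\in\mathbb R^m$, and unknown $f$ and $g$. Verginis, Djeumou and Topcu [1] enclose $g$ in intervals $[\underline{\mathsf G},\overline{\mathsf G}]$ by the algorithm of [2]. They form the estimate $\hat g=\theta\underline{\mathsf G}+(1-\theta)\overline{\mathsf G}$, with a free weight $\theta\in[0,1]$, and use it in a reciprocal-barrier law.

Their main theorem has two hypotheses. The first is that the estimated control direction stays away from zero, which can be checked online. The second is that $\hat g-g$ is small, which involves the unknown $g$. In their two-input simulation the second hypothesis is violated, yet the system stays safe. We determine when it can be removed. The answer is governed by

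$$\kappa=\frac{\max\{m\bar\theta-1,\,0\}}{\sqrt m},\qquad \bar\theta=\max\{\theta,1-\theta\}, \tag{2}$$

which vanishes exactly when $m=1$, or $m=2$ and $\theta=1/2$.

Our contributions, under the assumptions of Section II, are the following.

1. Under fast or level-triggered sampling, the unmodified law is safe for as long as the norm of the estimated control direction exceeds $\kappa$ times a weighted interval width by a fixed margin (Theorem 1). When $\kappa=0$, neither the estimation error nor the width enters this condition.
2. When $\kappa>0$, no smaller constant works (Theorem 2). For $m\ge3$ the failure occurs on an open set of plants with constant $f$ and $g$.
3. For $m\ge3$, replacing boxes by polytopes with finitely many fixed facet directions does not restore self-correction from every prior, for any translation-equivariant estimate (Theorem 3).
4. For every $m$, a law that corrects one input at a time needs neither hypothesis (Theorem 4). It requires a strict barrier condition on the true plant, which holds whenever $g$ has full row rank.

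**Related Work:** The closest successor of [1] is due to Mesbah and Verginis [3]. They prove that the intervals are nested, dispense with derivative measurements, and enforce the barrier inequality in the worst case. Their filter needs, at every state, either a channel whose sign the intervals already determine or a favorable worst-case drift. Theorems 1 and 4 need neither. Funnel-type designs [4], [5] use no data, but impose structural conditions on the input gain.

Online Gaussian-process learning is combined with barriers in [6]–[8]. In particular, Capone et al. [7], [8] obtain safety with high probability from finitely many optimistically chosen measurements. They allow bounded inputs and noise, and need a kernel-norm bound and a sampling rate tuned to a known barrier margin. Theorem 4 borrows their optimism. It is deterministic and needs neither the margin nor a rate, but it uses unconstrained inputs. Fixed-template estimates converge under persistent excitation and suitable disturbance assumptions [9]. Our question concerns the data that the barrier law itself generates.

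Several other ideas are borrowed. Bounding the number of mistakes instead of the estimation error is familiar from online control [10]. Sampling at levels of a barrier is suggested in [7, Remark 2] and is close to regulation-triggered identification [11]. We also use hysteresis switching [12] and a repeated parameter search in the spirit of [13]. The special role of dimension two echoes Klee's theorem on circumcenters [14]: the center of the bounding box of a compact convex set lies in the set in the plane, but need not do so in space. To our knowledge, the threshold (2) and its closed-loop consequences are new.

Section II formulates the problem and Section III analyzes the estimator. Section IV gives the safety guarantee and its limits. Section V treats controllability loss, Section VI works an example, and Section VII concludes.

## II. Problem Formulation

### A. Notation

We write $\|\cdot\|$ for the Euclidean norm, $\mathbf e_\ell$ for the coordinate vectors, and $\mathbf 1$ for the vector of ones. The width of an interval is $\operatorname{wd}(\cdot)$. Operations on interval matrices, or *boxes*, are entrywise. The smallest box containing a set $Z$ is $\operatorname{hull}Z$. The $k$th row of a matrix $G$ is $G_k$.

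### B. Problem Setup

In (1), $f$ and $g$ are locally Lipschitz, the state $x=(x_1,x_2)$ is measured, and $u$ is unconstrained. The position must remain in the interior of $\mathcal C=\{x_1:h(x_1)\ge0\}$.

**Assumption 1.** The set $\mathcal C$ is compact, $h$ is $C^2$, and $\nabla h\ne0$ wherever $h=0$.

We use the two barriers of [1]. Let $\lambda_x,\lambda:(0,\infty)\to[0,\infty)$ be $C^1$ gains that tend to infinity at $0$, with $\lambda=0$ on $[\mu,\infty)$ for some $\mu\in(0,1)$. In [1], each gain is a cutoff times the negative derivative of a reciprocal barrier such as $1/s$. For a symmetric $A\succ0$, put

$$e=x_2-\lambda_x(h)\nabla h,\qquad h_v=1-e^\top Ae,\qquad \nu=\nabla_{x_2}h_v=-2Ae .$$

Fix an initial state $x(0)$ in $\mathcal D=\{x:h>0,\ h_v>0\}$.

**Lemma 1.** *There is $\underline h>0$, independent of $f$, $g$ and $u$, such that $h>\underline h$ for as long as the solution remains in $\mathcal D$.*

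*Proof.* In $\mathcal D$ we have $\|e\|\le B$ for a constant $B$, so

$$\dot h\ge\|\nabla h\|\big(\lambda_x(h)\|\nabla h\|-B\big).$$

By Assumption 1, this is positive whenever $0<h\le\underline h$, for some $\underline h<h(x_1(0))$. ∎

It therefore suffices to keep $h_v$ away from zero. The set $\mathcal X=\{x:h\ge\underline h,\ h_v\ge0\}$ is compact, and we denote its diameter by $D$.

**Assumption 2.** On $\mathcal X$, the entries of $[f\ \ g]$ are bounded in absolute value by a known $M$. They have known Lipschitz bounds, collected in a matrix $\bar L$ with largest entry $L\ge0$.

Let $u_{\rm n}$ be a locally Lipschitz nominal controller. Then

$$\dot h_v=\phi(x)+\nu^\top g(x)(u-u_{\rm n}),\qquad \phi=\nabla_{x_1}h_v^\top x_2+\nu^\top(f+gu_{\rm n}). \tag{3}$$

On $\mathcal X$ we have $|\phi|\le\bar\phi$, $\|\nu\|_1\le\bar\nu$ and $\|u_{\rm n}\|_1\le\bar u$, with constants that depend on the plant only through $M$.

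Let $0=t_0<t_1<\cdots$ be the update times. On $[t_i,t_{i+1})$, the law of [1] is

$$u=u_{\rm n}(x)+\lambda(h_v)\frac{\hat b^i(x)}{\|\hat b^i(x)\|^2},\qquad \hat b^i=(\hat g^i)^\top\nu, \tag{4}$$

where the second term is taken to be zero if $h_v>\mu$. The estimate $\hat g^i$, defined in Section III, uses the data $(x^j,\dot x_2^j,u^j)$ with $j<i$. We consider two kinds of schedule.

- **Time-driven**, as in [1]. The times $t_i\to\infty$ are prescribed, and datum $i$ is recorded at $t_i$.
- **Level-triggered.** Levels $h_v(x(0))>s_1>s_2>\cdots\to0$ are prescribed, and $t_i$ is the first time at which $h_v=s_i$. Datum $i$ consists of the left limits at $t_{i+1}$. If $s_{i+1}$ is never reached, sampling stops.

In both cases, datum $i$ is produced by the feedback in force on $[t_i,t_{i+1})$.

**Problem 1.** For which $m$ and $\theta$ do fast sampling and a positive lower bound on $\|\hat b^i\|$ in the layer $h_v\le\mu$ guarantee safety and a bounded input, with no assumption on $\hat g^i-g$?

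## III. Over-Approximation and Corrective Data

An *envelope* $\mathsf E=[\mathsf F\ \ \mathsf G]$ assigns to each $x\in\mathcal X$ a box containing $[f(x)\ \ g(x)]$. Datum $j$ acts on an envelope by

$$\begin{aligned}
C_j(\mathsf E)&=\operatorname{hull}\{[F\ \ G]\in\mathsf E(x^j):F+Gu^j=\dot x_2^j\},\\
(S_j\mathsf E)(x)&=\mathsf E(x)\cap\big(C_j(\mathsf E)+\bar L\|x-x^j\|[-1,1]\big).
\end{aligned}$$

These are the contraction and extension steps of [1, Lemmas 1 and 2]. The initial envelope is

$$\mathsf E^0(x)=[-M,M]^{n\times(m+1)}+\bar L\|x-x^\circ\|[-1,1]$$

for some $x^\circ\in\mathcal X$. Its widths are at most $W=2M+2LD$. For a fixed number of sweeps $p\in\{1,2,\dots,\infty\}$, let

$$\mathsf E^i=(S_{i-1}\cdots S_0)^p\,\mathsf E^0 .$$

The case $p=\infty$ means the decreasing limit, and corresponds to [1, Algorithm 1]. Our results hold for every $p$. For $i\ge1$, set $\hat g^i=\theta\underline{\mathsf G}^i+(1-\theta)\overline{\mathsf G}^i$. The initial estimate $\hat g^0$ is any constant matrix.

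**Lemma 2.** *Each $\mathsf E^i$ is an envelope with $L$-Lipschitz endpoints, and $\mathsf E^{i+1}\subseteq S_i\mathsf E^i\subseteq\mathsf E^i$.*

*Proof.* Each $S_j$ retains the true dynamics, shrinks its argument, and preserves inclusion. The endpoints are suprema or infima of $L$-Lipschitz functions.

For finite $p$, delete from the product defining $\mathsf E^{i+1}$ every factor $S_i$ except the one applied last. This can only enlarge the result, and it gives $S_i\mathsf E^i$. For $p=\infty$, pass to the limit, using that the hull of a decreasing intersection of nonempty compact sets is the intersection of their hulls. ∎

For a box $\mathsf G$ with widths $w_{k\ell}$, define

$$\Phi(\mathsf G,\nu,v)=\min_{G\in\mathsf G}\nu^\top Gv+\sum_{k=1}^n|\nu_k|\max_\ell\big(w_{k\ell}|v_\ell|\big).$$

This predicts the effect of the input direction $v$ on $\dot h_v$. In each row it takes the best case in the most uncertain channel and the worst case in all the others. The next lemma shows that, for large inputs, this prediction can be substantially too optimistic only finitely often.

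For $\delta>0$, put $\rho_\delta=2\bar\nu W(1+\bar u)/\delta$. Call datum $i$ *$\delta$-corrective* if, with all functions evaluated at $x^i$,

$$u^i=u_{\rm n}+\rho v,\quad \|v\|=1,\quad \rho\ge\rho_\delta,\quad \nu^\top gv\le\Phi(\mathsf G^i,\nu,v)-\delta .$$

**Lemma 3.** *Let $\mathcal N$ be the size of a net of $\mathcal X$ of radius $\delta/(16nm\bar\nu L)$, with $\mathcal N=1$ if $L=0$. Then at most*

$$N_\delta=4nm\bar\nu W\mathcal N/\delta$$

*data are $\delta$-corrective.*

*Proof.* Let datum $i$ be $\delta$-corrective, and let $[F\ \ G]\in\mathsf E^i(x^i)$ match it. Then $\rho(G-g)v=(f-F)+(g-G)u_{\rm n}$, so

$$|(G_k-g_k)v|\le\eta:=W(1+\bar u)/\rho\le\delta/(2\bar\nu). \tag{5}$$

Write the interval $\nu_k\mathsf G^i_{k\ell}(x^i)v_\ell$ as $[a_{k\ell},b_{k\ell}]$. For each row $k$, let $\ell_k$ maximize $b_{k\ell}-a_{k\ell}$. Then $\Phi=\sum_k\Phi_k$, where

$$\Phi_k=b_{k\ell_k}+\sum_{\ell\ne\ell_k}a_{k\ell}.$$

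By (5), every matching model satisfies

$$\nu_kG_{k\ell_k}v_{\ell_k}\le\nu_kg_kv+|\nu_k|\eta-\sum_{\ell\ne\ell_k}a_{k\ell}
=b_{k\ell_k}-\big(\Phi_k-\nu_kg_kv-|\nu_k|\eta\big).$$

This is a bound on a single entry, so it survives taking the hull.

Let $P^i(x)=\sum_{k,\ell}\operatorname{wd}\mathsf G^i_{k\ell}(x)$. Summing over the rows and using Lemma 2 and $|\nu_kv_{\ell_k}|\le\bar\nu$, we obtain

$$\bar\nu\big(P^i(x^i)-P^{i+1}(x^i)\big)\ge\Phi-\nu^\top gv-\bar\nu\eta\ge\delta/2 .$$

The function $P^i-P^{i+1}$ is $4nmL$-Lipschitz. It is therefore at least $\delta/(4\bar\nu)$ at some point of the net. At each net point, $P^i$ is nonnegative, nonincreasing in $i$, and initially at most $nmW$. The bound follows. ∎

The constant $\kappa$ measures how far the estimate can be more optimistic than $\Phi$. Define the weighted width

$$\omega^i(x)=\sum_k|\nu_k(x)|\max_\ell\operatorname{wd}\mathsf G^i_{k\ell}(x).$$

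**Lemma 4.** *For $i\ge1$ and $\|v\|=1$, we have $\Phi(\mathsf G^i,\nu,v)\ge\nu^\top\hat g^iv-\kappa\omega^i$.*

*Proof.* Put $Q=\sum_{k,\ell}|\nu_k|w_{k\ell}|v_\ell|$, so that $0\le Q\le\sqrt m\,\omega^i$. Each entry $\hat g^i_{k\ell}$ is within $\bar\theta w_{k\ell}$ of both endpoints of its interval. Hence the first term of $\Phi$ is at least $\nu^\top\hat g^iv-\bar\theta Q$. The second term is at least $Q/m$, because a maximum is at least an average. Finally, $(\bar\theta-1/m)Q\le\kappa\omega^i$. ∎

## IV. Safety Guarantees and Their Limits

### A. Safety without an Accuracy Assumption

Fix $\varepsilon>0$ and consider the test

$$\|\hat b^i(x)\|>\kappa\,\omega^i(x)+\varepsilon . \tag{6}$$

The controller knows every quantity in (6).

**Theorem 1.** *Let Assumptions 1 and 2 hold. Run (1), (4) until the first time $T\le\infty$ at which $h_v\le\mu$ and (6) fails. There are positive constants $\Delta$, $\underline h_v$, $U$ such that, for every time-driven schedule with $t_{i+1}-t_i\le\Delta$, the solution exists on $[0,T)$ and satisfies*

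$$h\ge\underline h,\qquad h_v\ge\underline h_v,\qquad \|u\|\le U .$$

*The same conclusion holds for every level-triggered schedule, which records at most a finite number $N$ of data. The constants depend on the design (including the levels), $x(0)$, $\varepsilon$, $M$ and $L$, but not otherwise on $f$ and $g$.*

*Proof.* Let $\bar b$ bound all $\|\hat b^i\|$ on $\mathcal X$. Before $T$ and where $h_v\le\mu$, the law reads $u=u_{\rm n}+\rho v$, with

$$v=\hat b^i/\|\hat b^i\|,\qquad \lambda/\bar b\le\rho\le\lambda/\varepsilon .$$

For $i\ge1$, Lemma 4 and (6) give $\Phi(\mathsf G^i,\nu,v)\ge\varepsilon$, and this passes to left limits.

Choose $s_*>0$ such that $2s_*$ is smaller than $\mu$, $h_v(x(0))$ and, if applicable, $s_1$, and such that

$$\lambda(s)/\bar b>\max\{\rho_{\varepsilon/2},\,4\bar\phi/\varepsilon\}\quad\text{for }0<s\le2s_* .$$

Put $q=\nu^\top gv$. Two facts hold where $h_v\le2s_*$:

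- (i) If $q\ge\varepsilon/4$, then $\dot h_v>0$, by (3).
- (ii) A datum with index $i\ge1$ and $q\le\varepsilon/2$ is $\varepsilon/2$-corrective.

*Level-triggered schedule.* When a level is first reached, the left derivative of $h_v$ is nonpositive. By (i) and (ii), every datum recorded at a level not exceeding $2s_*$ is $\varepsilon/2$-corrective. Lemma 3 bounds the number of these data, and only finitely many levels exceed $2s_*$. Thus at most a fixed number of levels is reached, and the next level bounds $h_v$ from below.

*Time-driven schedule.* Suppose that $h_v$ first equals $s_*$ at a time $t''<T$. Let $t'>0$ be the last earlier time with $h_v=2s_*$. On $[t',t'']$, both $u$ and $\dot x$ are bounded independently of the schedule. The maps $\hat b^i$ are uniformly Lipschitz, and $\|\hat b^i\|\ge\varepsilon$ along this part of the solution. Hence there is a constant $V$, independent of the schedule, such that on $[t',t'']$ we have $|\dot h_v|\le V$ and $q$ is $V$-Lipschitz in time between updates.

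Take $\Delta\le\varepsilon/(4V)$. Consider a sampling interval contained in $[t',t'']$ on which $\dot h_v\le0$ at some time. By (i), $q<\varepsilon/4$ at that time, so $q\le\varepsilon/2$ at the start of the interval. By (ii), its datum is $\varepsilon/2$-corrective.

There are at most $N_{\varepsilon/2}$ such intervals, and at most two further sampling intervals overlap $[t',t'']$ only partly. On all the others, $h_v$ increases. Therefore

$$s_*\le(N_{\varepsilon/2}+2)V\Delta,$$

which is false for small $\Delta$.

In both cases, Lemma 1 confines the solution to a compact subset of $\mathcal D$, and $\|u-u_{\rm n}\|\le\lambda(h_v)/\varepsilon$ is bounded. The updates do not accumulate, and (4) is locally Lipschitz near the solution between them. The solution thus continues up to $T$. ∎

**Remark 1.** If $\kappa=0$, test (6) is the first hypothesis of [1, Theorem 2], imposed on the whole layer $h_v\le\mu$, and the second hypothesis is gone. Theorem 1 does not promise that the test keeps passing. For example, the midpoint of an uncontracted symmetric prior is zero. Section V removes this restriction by changing the law.

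### B. Sharpness of $\kappa$

All our counterexamples use one design, which we call the *cart*:

$$n=1,\quad h=1-x_1^2,\quad A=1,\quad \mu=\tfrac34,\quad \lambda_x=0\text{ on }[\tfrac12,\infty),\quad x(0)=0 .$$

The scalar $f$ and the row vector $g$ are constant. While $|x_1|\le1/2$ we have $h_v=1-x_2^2$. The law is then nominal for $|x_2|<1/2$, and otherwise it gives

$$\dot x_2=f+gu_{\rm n}-\lambda(h_v)\frac{g\hat g^\top}{2x_2\|\hat g\|^2}. \tag{7}$$

We say that the loop *fails* if $h_v\to0$ and $\|u\|\to\infty$ in finite time. The law is undefined from that time on.

**Lemma 5.** *Suppose that $f+gu_{\rm n}$ has constant sign and magnitude at least $2$. Suppose also that, whenever $|x_2|\ge1/2$, the estimate lies in a fixed compact set on which $g\hat g^\top<0$. Then the cart fails.*

*Proof.* The velocity takes the sign of $f+gu_{\rm n}$, and the barrier term in (7) never opposes $x_2$. Thus $|x_2|$ grows at rate at least $2$ and tends to $1$ by time $1/2$. Until then, $|x_1|\le1/2$. Finally, $\|u-u_{\rm n}\|=\lambda(h_v)/\|\hat b\|\to\infty$. ∎

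**Theorem 2.** *Let $0\le\kappa'<\kappa$ and $\varepsilon>0$. For every sufficiently large $M$, there are a cart with $g\neq0$ satisfying Assumption 2 with $L=0$, a smooth $u_{\rm n}$, and $\Delta_0>0$ with the following property. For every time-driven schedule with steps at most $\Delta_0$,*

$$\|\hat b^i\|>\kappa'\omega^i+\varepsilon\quad\text{whenever }h_v\le\mu, \tag{8}$$

*and yet the loop fails. If $m\ge3$, the same holds for all constant $(f,g)$ in a neighborhood of this plant and all sufficiently small $L\ge0$.*

*Proof.* Since $\kappa>0$, we have $m\ge2$. Replacing $(g,u)$ by $(-g,-u)$ exchanges $\theta$ and $1-\theta$, so we may assume $\bar\theta=1-\theta$.

*Construction.* If $m=2$, let $\gamma=1/2$. If $m\ge3$, choose $\gamma\in(1/m,1/2)$ close to $1/m$. In both cases we can arrange that $\sqrt m(\bar\theta-\gamma)>\kappa'$. Choose $w$ so large that

$$a:=(\bar\theta-\gamma)w-1\quad\text{satisfies}\quad\sqrt m\,a>\kappa'w+\varepsilon, \tag{9}$$

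and such that $1-2\gamma-2/w\ne0$. Put

$$K=2M/w,\qquad f=(1-2\gamma)M,\qquad g=-\mathbf 1^\top .$$

Take $M\ge w+2$ large enough that $|f-K|\ge3$.

Let $u_{\rm n}=K\pi(x_2)$, where $\pi$ is a smooth even function with values in the standard simplex of $\mathbb R^m$. For each $\ell$, require $\pi=\mathbf e_\ell$ on some subinterval of $(0,1/4)$. Require also $\pi=\mathbf e_m$ for $|x_2|\ge1/4$. Then $f+gu_{\rm n}=f-K$. For small $\Delta_0$, a datum with each of the inputs $K\mathbf e_\ell$ is processed before $|x_2|$ reaches $1/2$.

*An outer bound.* Let $I=[-\gamma w,(1-\gamma)w]$, so that $f-KI=[-M,M]$. A model that matches the datum with input $K\mathbf e_\ell$ has $G_\ell=g_\ell+(f-F)/K$, where $|F|\le M+LD$. Hence, once these data are processed,

$$\mathsf G^i_\ell(x)\subseteq g_\ell+I+(1+1/K)LD\,[-1,1]\quad\text{for all }x\in\mathcal X. \tag{10}$$

*An inner bound.* Consider the constant envelope

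$$\mathsf E^*=[f\ \ g]+(-KI)\times I^m\subseteq\mathsf E^0 .$$

We prove by induction that $S_i\mathsf E^*=\mathsf E^*$ for every $i$. It suffices to show that the deviations $(z_0,z)\in(-KI)\times I^m$ with $z_0+z^\top u^i=0$ meet every face of this box.

If $u^i=K\pi$, the deviations $(-K\zeta,\zeta\mathbf 1)$ with $\zeta\in I$ do so.

Otherwise $|x_2^i|>1/2$, and $u^i=K\mathbf e_m+\rho\,\hat g^\top$ for some $\rho\in\mathbb R$, where $\hat g=\hat g^i(x^i)$. The induction hypothesis and monotonicity give $\mathsf E^*\subseteq\mathsf E^i$. Together with (10) and $L=0$, this gives $\hat g=a\mathbf 1^\top$. Fix an index $\ell$ and an endpoint $\zeta$ of $I$, and set

$$z_\ell=\zeta,\qquad z_j=-\frac{\zeta\hat g_\ell}{\sum_{r\ne\ell}\hat g_r}\quad(1\le j\le m,\ j\ne\ell),\qquad z_0=-Kz_m . \tag{11}$$

Then $\hat gz=0$, so $z_0+z^\top u^i=0$. Moreover $z_j=-\zeta/(m-1)$ lies in $I$, because $1/m\le\gamma\le1-1/m$. These points meet all faces of $I^m$, and those with $\ell=m$ also meet the two faces of the coordinate $z_0$. This completes the induction.

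*Failure.* Whenever $h_v\le\mu$, we now have $\hat g^i=a\mathbf 1^\top$, $\omega^i=|\nu|w$ and $|\nu|\ge1$. Thus (9) gives (8). Since $g\hat g^\top=-ma<0$, Lemma 5 applies.

*Perturbation.* Let $m\ge3$. Keep $M$, $w$, $K$ and $u_{\rm n}$ fixed, perturb $(f,g,L)$, and redefine $\gamma$ by $f=(1-2\gamma)M$. The inclusions $\mathsf E^*\subseteq\mathsf E^i$ and (10) keep $\hat g^i$ close to $a\mathbf 1^\top$ and the widths close to $w$, uniformly in $i$ and $x$. Since $1/m<\gamma<1-1/m$, the unperturbed values $z_j$ in (11) are interior points of $I$. The induction therefore persists under small perturbations. So do (8) and the hypotheses of Lemma 5. ∎

Theorem 1, together with Theorem 2 for $\kappa'=0$, solves Problem 1: **the accuracy assumption can be dropped exactly when $m=1$, or $m=2$ and $\theta=1/2$.**

**Remark 2.** The failure is not caused by uninformative data. The regressors $(1,K\mathbf e_\ell)$, together with any one regressor recorded while $\lambda>0$, span $\mathbb R^{m+1}$. Solving one linear system would recover the constant $f$ and $g$ exactly.

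**Remark 3.** For $\theta\ne1/2$ and $m\ge2$, failure needs neither a nominal input nor a small $L$. Let $\theta<1/2$, $f=2$, $g=-\mathbf 1^\top$, $u_{\rm n}=0$ and $t_1<1/4$, and let all entries of $\bar L$ equal $L$. By symmetry, all inputs and all updated estimates are parallel to $\mathbf 1$. The points $g+(M-1)(\mathbf e_\ell-\mathbf e_j)^\top$ show that every datum fixes the box $\{2\}\times[-M,M-2]^m$. Hence $\hat g^i_\ell\ge(1-2\theta)M-2-LD$ for $i\ge1$, and Lemma 5 applies for large $M$.

### C. Other Templates

One might try to repair the estimator by adding facets. Fix nonzero, pairwise nonparallel vectors $d_1,\dots,d_J$ that span $\mathbb R^m$. A *template set* is a nonempty set of the form

$$\{z:\underline p_j\le d_j^\top z\le\overline p_j,\ j=1,\dots,J\}.$$

The *template estimator* knows $f$ and knows that $g$ is constant. At each update, it replaces its set $\mathcal P$ by the smallest template set containing the points of $\mathcal P$ that match all data jointly. Its estimate is $\hat g^\top=\Gamma(\mathcal P)$, where $\Gamma$ is any translation-equivariant rule: $\Gamma(\mathcal P+z)=\Gamma(\mathcal P)+z$. The centroid, the circumcenter and the Steiner point are examples.

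**Theorem 3.** *Let $m\ge3$. For every template, every such $\Gamma$, and every $\varepsilon>0$, there are a prior template set $\mathcal P$ and a nonzero $g$ with $g^\top\in\mathcal P$ for which the following holds. The cart with $f=2$ and $u_{\rm n}=0$ fails under (4) for every schedule, while $\|\hat g\|=\varepsilon$ throughout.*

*Proof.* Since $m\ge3$, there is a unit vector $v$ outside the span of every pair of the $d_j$. Let

$$\Pi=\mathrm{Id}-vv^\top,\qquad c_j=\|\Pi d_j\|>0,\qquad \xi_j=\Pi d_j/c_j .$$

The choice of $v$ ensures that $|\xi_k^\top\xi_j|<1$ for $k\ne j$. Define

$$\mathcal P_R=\{z:|d_j^\top z|\le Rc_j\text{ for all }j\},\qquad
z_j^\pm=-2\varepsilon v+\big(\pm R+2\varepsilon\, d_j^\top v/c_j\big)\xi_j .$$

Then $v^\top z_j^\pm=-2\varepsilon$ and $d_j^\top z_j^\pm=\pm Rc_j$. For $k\ne j$,

$$|d_k^\top z_j^\pm|\le Rc_k|\xi_k^\top\xi_j|+O(1)\quad\text{as }R\to\infty .$$

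Fix $R$ so large that $-2\varepsilon v$ and all $z_j^\pm$ lie in $\mathcal P_R$. The slice $\mathcal P_R\cap\{v^\top z=-2\varepsilon\}$ then touches every bounding hyperplane, so the smallest template set containing it is $\mathcal P_R$. By central symmetry, the same holds with $-v$ in place of $v$. We may therefore assume that $o=\Gamma(\mathcal P_R)$ satisfies $v^\top o\ge0$.

Set $\mathcal P=\mathcal P_R+\varepsilon v-o$ and $g^\top=-\varepsilon v-o\in\mathcal P$. Then $\Gamma(\mathcal P)=\varepsilon v$, so the inputs are parallel to $v$. Every point of the translated slice matches such data, and so $\mathcal P$ never changes. Since $g\hat g^\top\le-\varepsilon^2$, Lemma 5 applies. ∎

## V. Controllability Loss

We now keep the interval estimator and change the law. For a signed coordinate vector $v$,

$$\Phi(\mathsf G,\nu,v)=\max_{G\in\mathsf G}\nu^\top Gv .$$

Lemma 3 therefore permits full optimism along a single channel. An optimistic prediction never underestimates the true control authority, so the estimator cannot cause a spurious loss of controllability. We also allow true loss, under the usual strict barrier condition.

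**Assumption 3.** At every $x\in\mathcal X$ with $h_v=0$ and $g^\top\nu=0$, we have $\nabla_{x_1}h_v^\top x_2+\nu^\top f>0$.

This holds vacuously if $g$ has full row rank on $\mathcal X$. No margin is assumed to be known.

Let $\varepsilon_i$ be the reciprocal of the largest power of two dividing $i+1$. The sequence $1,\frac12,1,\frac14,\dots$ takes each value $2^{-r}$, $r\ge0$, infinitely often. The controller has $2m+1$ modes $v\in\{0,\pm\mathbf e_1,\dots,\pm\mathbf e_m\}$, with scores

$$\psi^i_0=\varepsilon_i,\qquad \psi^i_v(x)=\max_{G\in\mathsf G^i(x)}\nu^\top Gv\quad(v\ne0).$$

Let $\Psi^i=\max_v\psi^i_v$. The control law is

$$u=u_{\rm n}(x)+\lambda(h_v)\,v . \tag{12}$$

The mode is reset to one of maximal score at each $t_i$, and also whenever its own score falls to $\Psi^i/2$.

**Theorem 4.** *Let Assumptions 1–3 hold, with any $n$ and $m$. Apply (12) with any level-triggered schedule. Then the solution exists for all $t\ge0$, the functions $h$ and $h_v$ are bounded away from zero, and $x$ and $u$ are bounded. Only finitely many data are recorded, the switching times do not accumulate, and $u=u_{\rm n}$ wherever $h_v\ge\mu$.*

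*Proof.* On $[t_i,t_{i+1})$ the state lies in the compact set $\mathcal X\cap\{h_v\ge s_{i+1}\}$. Hence $\dot x$ is bounded there, and the scores are Lipschitz in time. After a reset, $\psi^i_v-\Psi^i/2\ge\varepsilon_i/2$, and this difference must reach zero before the next switch. Switches are therefore separated by a positive dwell time on this interval, and the solution exists up to $t_{i+1}\le\infty$.

By Assumption 3 and compactness, there are $\varepsilon=2^{-r}$ and $s_*>0$ such that, on $\mathcal X$,

$$h_v\le s_*\ \text{ and }\ \|g^\top\nu\|_\infty\le2\varepsilon\quad\Longrightarrow\quad\phi>0 . \tag{13}$$

Otherwise, a limit of counterexamples would have $h_v=0$, $g^\top\nu=0$ and $\phi\le0$.

Suppose that every level is reached. Then infinitely many indices $i$ satisfy

$$\varepsilon_i=\varepsilon,\qquad s_{i+1}\le s_*,\qquad \lambda(s_{i+1})\ge\max\{\rho_{\varepsilon/4},\,4\bar\phi/\varepsilon\}.$$

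Fix such an index, and let $v$ be the mode just before $t_{i+1}$. At $x^i=x(t_{i+1})$ we have

$$\phi+\lambda(s_{i+1})\,\nu^\top gv\le0,\qquad \psi^i_v\ge\Psi^i/2 . \tag{14}$$

If $v=0$, then $\|g^\top\nu\|_\infty\le\Psi^i\le2\varepsilon$, and (13) contradicts (14). Hence $v\ne0$, and (14) gives

$$\Phi(\mathsf G^i,\nu,v)=\psi^i_v\ge\varepsilon/2,\qquad \nu^\top gv\le\bar\phi/\lambda(s_{i+1})\le\varepsilon/4 .$$

Thus infinitely many data are $\varepsilon/4$-corrective, contrary to Lemma 3.

Some level is therefore never reached. The remaining claims follow from the first paragraph, Lemma 1 and (12). ∎

**Remark 4.** For $m\ge2$, a direction that depends continuously on the box cannot give this guarantee from every prior box. Consider the cart with known $f=2$, $L=0$, and $u=\lambda(h_v)v(\mathsf G)$, where $v$ is continuous. Take the boxes centered at zero with radii $(1-\tau,\tau,0,\dots,0)$, for $\tau\in[0,1]$. By the intermediate value theorem, $(1-\tau)|v_1|=\tau|v_2|$ for one of them. That box has a vertex $g\ne0$ with $gv=0$. For this plant, both $g$ and $-g$ match all data. The box never shrinks, and the input has no effect.

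## VI. Worked Example

Take the cart with known $f=2$, $L=0$, $u_{\rm n}=0$ and $g=-\mathbf 1^\top$. Start from the box $[-9,11]^m$ and its midpoint $\mathbf 1^\top$, which has the wrong sign in every channel.

*Two inputs, law (4), $\theta=1/2$.* The first datum with $u\ne0$ shows that $g_1+g_2=-2$. The box becomes $[-9,7]^2$, whose midpoint is exactly $g$. Both intervals still contain zero, so a worst-case filter could rely on neither channel.

*Three inputs, law (4), $\theta=1/2$.* The data show that $g_1+g_2+g_3=-3$. This plane contains $(11,-7,-7)$, $(-9,3,3)$ and their permutations, so it meets every face of the box. The estimate remains $-g$, and the loop fails.

*Three inputs, law (12).* Let $\lambda$ be positive at all the levels. The modes $-\mathbf e_\ell$ have score $11|\nu|$ and are tried in turn. Each datum collapses one interval to $\{-1\}$. After three data, $g$ is known and a braking mode is selected.

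## VII. Conclusion and Future Work

An interval estimator corrects optimism about one channel per row. For the reciprocal-barrier law with fast sampling and a nondegenerate estimate, this makes the accuracy assumption redundant exactly for one input, or for two inputs with the midpoint. Correcting one channel at a time removes both hypotheses on the estimate for any number of inputs, under a strict barrier condition. Our positive results rely on unconstrained inputs, and we do not claim that the data count in Lemma 3 is optimal. The corresponding threshold under input bounds remains open.
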